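# A short, elementary proof of the false discovery bound for Stabl

Claude

*Autonomous unpublished manuscript*

**The biomarker selection method Stabl comes with an exponential bound on the probability that its false discovery proportion exceeds an observable surrogate. The published proof combines a ratio martingale, a local central limit theorem and high-moment estimates. Here we derive the bound from one identity: once each uninformative feature is paired with its artificial copy, the difference between their selection counts splits into two simple random walks. The only probability estimate needed is proved by a one-step induction. The proof has explicit constants, needs no sparsity condition and uses only pairwise exchangeability. It gives the published inequality on every bounded range of the relative excess, which includes the whole range reached by the original proof. For unbounded excess, we show that the inequality as printed cannot hold with absolute constants, and we prove the bound that replaces it.**

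Feature selection in omic studies is useful only if few of the selected features are spurious. Stabl, introduced by Hédou et al.[1], estimates this number by adding artificial features to the data before running stability selection[2]. The artificial features that pass a frequency threshold $t$ provide a surrogate, $\mathrm{FDP}_+(t)$, for the false discovery proportion (FDP). The method selects at the threshold $\theta$ at which the surrogate attains its minimum, $q_+$.

Knockoff procedures[3–5] are usually analyzed by optional stopping. A minimizer is not a stopping time, however, so the analysis of Stabl controls all thresholds together. Let $p$ be the number of original features, and let $M$ count the uninformative and artificial features that pass $\theta$. The main theorem of ref. 1 (Theorem 1 there) assumes that all uninformative and artificial features are jointly exchangeable and that at most $p/2$ features are informative. It asserts that, for some constants $c_*,C_*>0$,

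$$\mathbb P\big(\mathrm{FDP}(\theta)\ge(1+\Delta)q_+\ \text{and}\ M\ge m\big)\le 2e^{-c_*m\Delta^2} \tag{1}$$

whenever $0<\Delta<m/(C_*\log p)$.

Two existing tools come close to this statement. Katsevich and Ramdas[6] bound the FDP of the knockoff filter at all thresholds, but that filter counts only the winner of each original–artificial pair, whereas Stabl counts both members. Maximal inequalities for sampling without replacement[7,8] do apply to the counts used by Stabl, but quoting them moves the work into their proofs.

Here we give a self-contained proof that involves only independent fair signs. We treat the winners of the pairs as one random walk and the losers as a second.

## Results

### Two random walks control every threshold

We prove that, for all $m>0$ and all $\Delta>0$,

$$\mathbb P\big(\mathrm{FDP}(\theta)\ge(1+\Delta)q_+\ \text{and}\ M\ge m\big)\le 2\exp\left(-\frac{m\Delta^2}{(4+2\Delta)^2}\right). \tag{2}$$

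The argument has three steps (Theorem 1 in Methods):

1. Each uninformative feature is paired with its artificial copy. A fair coin decides which member has the larger selection frequency.
2. As the threshold falls, the larger members enter and trace a simple random walk. The smaller members trace another.
3. A large excess of the FDP over its surrogate forces one of the two walks across a fixed rising line, which is exponentially unlikely.

The two walks are dependent, but a union bound makes this irrelevant.

### The published bound and its range of validity

For any $D>0$, inequality (2) gives (1) for all $\Delta\le D$, with $c_*=(4+2D)^{-2}$. In particular, $c_*=1/36$ works for $\Delta\le1$, with no condition linking $m$ and $p$. This compares with the published theorem as follows.

- **Range of the original proof.** That proof uses a moment of order $\ell=c_0\Delta^2m$, subject to $\ell\le m/(C\log p)$. It therefore reaches only $\Delta^2\le1/(c_0C\log p)$. Inequality (2) gives (1) on all of this range with an absolute constant.
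- **Printed range, with constants that may depend on $p$.** Because $M\le2p$, only $m\le2p$ matters. The statement follows verbatim from (2), with $c_*=1/36$ and $C_*=2p/\log p$.
- **Printed range, with absolute constants.** Under this reading the statement is false. For the Lasso on independent Gaussian data, the probability in (1) can be at least $\frac12 4^{-m}$ for every $\Delta\le m-1$ (Proposition 1). The exponent must therefore level off at order $m$ for $1\le\Delta\le m-1$, as it does in (2).

### Extension to pairwise exchangeable features

The proof exchanges an uninformative feature only with its own copy. It therefore applies to exact Model-X (MX) knockoffs[4] under any correlation structure, and to any number of informative features. Hédou et al. name the passage from full to pairwise exchangeability as a subject for future work. Theorem 1 settles it for the exponential bound.

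## Discussion

The original proof[1] orders the false discoveries after perturbing ties, constructs a ratio supermartingale with a stopped companion, and applies Doob's inequality. It then represents hypergeometric counts as conditioned binomials, applies the local central limit theorem and Bernstein's inequality, and optimizes over the order of a moment. None of these steps is needed here.

We know of no other published proof. The shortest alternative we can assemble from the literature breaks ties at random, regards the ranked labels as a sample without replacement, and applies the Hoeffding–Serfling maximal inequality (ref. 7, and Theorem 2.4 of ref. 8). That route gives a better numerical constant. Written out, however, it requires a reverse martingale, an exponential moment bound for dependent draws and Doob's inequality, and it relies on full exchangeability. Pairing makes the signs independent from the start, so that conditioning on one coin toss replaces all three tools.

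Most of our ingredients are borrowed. Swapping within pairs goes back at least to the symmetrization argument of Vapnik and Chervonenkis[9], and the fair signs are the coin-flip property of knockoffs[3,4]. Lemma 1 is the classical ruin bound of Lundberg type, a case of Ville's inequality[10], with its textbook inductive proof. Cancelling the common denominator of the FDP and its surrogate is also the first step in ref. 1. The closest earlier argument is that of Katsevich and Ramdas[6], who apply a line-crossing bound to what is here the walk of winners.

Our addition is the walk of losers, which transfers this reasoning to pooled counts through identity (6). We have not seen this step elsewhere. Pooled counts are usually analyzed under full exchangeability[1,5,11], and Lee et al.[12] point out that exchangeability within pairs does not supply that assumption.

The result has limitations. Permuted features and knockoffs built from an estimated covariance need not be even pairwise exchangeable. The constants in (2) are not optimized. Finally, we do not revisit the separate $1/(1+\Delta)$ bound in Proposition 1 of ref. 1, which our proof does not use.

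## References

1. Hédou, J. et al. Discovery of sparse, reliable omic biomarkers with Stabl. *Nat. Biotechnol.* **42**, https://doi.org/10.1038/s41587-023-02033-x (2024).
2. Meinshausen, N. & Bühlmann, P. Stability selection. *J. R. Stat. Soc. Series B* **72**, 417–473 (2010).
3. Barber, R. F. & Candès, E. J. Controlling the false discovery rate via knockoffs. *Ann. Stat.* **43**, 2055–2085 (2015).
4. Candès, E., Fan, Y., Janson, L. & Lv, J. Panning for gold: 'model-X' knockoffs for high dimensional controlled variable selection. *J. R. Stat. Soc. Series B* **80**, 551–577 (2018).
5. Weinstein, A., Barber, R. & Candès, E. A power and prediction analysis for knockoffs with lasso statistics. Preprint at arXiv:1712.06465 (2017).
6. Katsevich, E. & Ramdas, A. Simultaneous high-probability bounds on the false discovery proportion in structured, regression and online settings. *Ann. Stat.* **48**, 3465–3487 (2020).
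7. Serfling, R. J. Probability inequalities for the sum in sampling without replacement. *Ann. Stat.* **2**, 39–48 (1974).
8. Bardenet, R. & Maillard, O.-A. Concentration inequalities for sampling without replacement. *Bernoulli* **21**, 1361–1385 (2015).
9. Vapnik, V. N. & Chervonenkis, A. Ya. On the uniform convergence of relative frequencies of events to their probabilities. *Theory Probab. Appl.* **16**, 264–280 (1971).
10. Ville, J. *Étude critique de la notion de collectif* (Gauthier-Villars, 1939).
11. Song, Z., Jin, Y. & Candès, E. J. Everywhere valid bounds on false discovery proportions in conformal inference. Preprint at arXiv:2605.20726 (2026).
12. Lee, J., Barber, R. F., Samworth, R. J. & Ren, Z. Compound p-values for competition-based testing. Preprint at arXiv:2610.20411 (2026).

## Methods

### Notations

We work in the model of ref. 1, $Y=\boldsymbol X\beta+\varepsilon$, with $\boldsymbol X\in\mathbb R^{n\times p}$ and $\varepsilon$ independent of $\boldsymbol X$. The original features $O=\{1,\dots,p\}$ split into the informative set $S=\{j:\beta_j\ne0\}$ and the uninformative set $N=O\setminus S$. Feature $j$ has an artificial copy with index $j+p$. The copies form the set $A=\{p+1,\dots,2p\}$, and the augmented matrix is $\mathbb X=[\boldsymbol X\mid\tilde{\boldsymbol X}]$. A *fair sign* is a uniform random element of $\{-1,1\}$.

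### Stabl framework

**Stabl algorithm.** A sparse learner is fitted to $B$ subsamples of $\lfloor n/2\rfloor$ rows of $(Y,\mathbb X)$, with the rows chosen independently of the data, for each penalty in a set $\Lambda$. The frequency $f_j$ is the fraction of subsamples on which column $j$ is selected, maximized over $\Lambda$.

As is implicit in ref. 1, the learner treats columns symmetrically, so that exchanging two columns exchanges their frequencies. The Lasso has this property whenever its solution is unique. Theorem 1 uses nothing else about the learner.

**FDP and its surrogate.** For $t\in[0,1]$, let $n_t$, $a_t$ and $r_t$ count the indices $j$ with $f_j\ge t$ in $N$, $A$ and $O$, respectively. Set

$$\mathrm{FDP}(t)=\frac{n_t}{r_t\vee1},\qquad \mathrm{FDP}_+(t)=\frac{1+a_t}{r_t\vee1},\qquad M(t)=n_t+a_t. \tag{3}$$

The threshold $\theta$ is any minimizer of $\mathrm{FDP}_+$. We write $q_+=\mathrm{FDP}_+(\theta)$ and $M=M(\theta)$.

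### Theoretical guarantees

**Assumption 1. Pairwise exchangeability of the nulls.** For each $j\in N$, exchanging columns $j$ and $j+p$ of $\mathbb X$ leaves the distribution of $(Y,\mathbb X)$ unchanged.

Ref. 1 assumes this invariance for every permutation of $N\cup A$, so its hypothesis implies ours. Exact MX knockoffs also satisfy Assumption 1. By their definition, the exchange preserves the distribution of $\mathbb X$, and $\tilde{\boldsymbol X}$ is independent of $Y$ given $\boldsymbol X$. Hence $\varepsilon$ is independent of $\mathbb X$, and the exchange leaves $\boldsymbol X\beta$ unchanged because $\beta_j=0$.

**Theorem 1.** *Under Assumption 1, for all $m>0$ and $\Delta>0$,*

$$\mathbb P\big(\exists\,t\in[0,1]:\ \mathrm{FDP}(t)\ge(1+\Delta)\mathrm{FDP}_+(t)\ \text{and}\ M(t)\ge m\big)\le2\exp\left(-\frac{m\Delta^2}{(4+2\Delta)^2}\right). \tag{4}$$

Taking $t=\theta$ gives (2). It also makes explicit the $O_P(m^{-1/2})$ estimate of ref. 1. Let $\alpha\in(0,1)$ and $m\ge36\log(2/\alpha)$. With probability at least $1-\alpha$, either $M<m$ or

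$$\mathrm{FDP}(\theta)\le\left(1+6\sqrt{\frac{\log(2/\alpha)}{m}}\right)q_+ .$$

The next statement concerns only the printed range of $\Delta$ and plays no part in the proof of Theorem 1.

**Proposition 1.** *Take integers $B\ge1$, $m\ge2$, $p\ge Bm$ and $n=2m$. Let all entries of $Y$ and $\mathbb X$ be independent standard Gaussians, so that $S=\emptyset$ and all columns are exchangeable. There is a $\lambda>0$ such that Stabl with the Lasso and $\Lambda=\{\lambda\}$ satisfies*

$$\mathbb P\big(\mathrm{FDP}(\theta)\ge(1+\Delta)q_+\ \text{and}\ M\ge m\big)\ge\tfrac12\,4^{-Bm}\qquad\text{for all }0<\Delta\le m-1.$$

*Consequently, no absolute constants $c_*,C_*$ make (1) valid for all $0<\Delta<m/(C_*\log p)$.*

### Proofs

**Lemma 1.** *Let $\sigma_1,\dots,\sigma_r$ be independent fair signs, and let $\gamma>0$. For every real $x$,*

$$h_r(x):=\mathbb P\Big(\max_{0\le k\le r}\ \sum_{i=1}^k(\sigma_i-\gamma)\ge x\Big)\le e^{-2\gamma x}.$$

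*Proof.* The claim is immediate if $x\le0$ or $r=0$. Otherwise, conditioning on $\sigma_1$ and using induction on $r$,

$$h_r(x)=\tfrac12h_{r-1}(x+\gamma-1)+\tfrac12h_{r-1}(x+\gamma+1)\le e^{-2\gamma x}\,e^{-2\gamma^2}\cosh(2\gamma)\le e^{-2\gamma x},$$

because $\cosh z\le e^{z^2/2}$. ∎

*Proof of Theorem 1.* For $j\in N$, set

$$u_j=\max(f_j,f_{j+p}),\qquad v_j=\min(f_j,f_{j+p}),\qquad \sigma_j=\operatorname{sign}(f_j-f_{j+p}),$$

taking for $\sigma_j$ an independent fair sign in case of a tie. Exchanging columns $j$ and $j+p$, and negating that auxiliary sign, preserves the joint distribution by Assumption 1. This operation flips $\sigma_j$ and fixes $u$, $v$ and the other signs. Given $(u,v)$, the $\sigma_j$ are therefore independent fair signs.

Put $\gamma=\Delta/(4+2\Delta)$, and suppose that $t$ realizes the event in (4). By (3), $n_t\ge(1+\Delta)a_t$, which rearranges to $n_t-a_t\ge2\gamma M(t)$. Subtracting $\gamma M(t)$ and using $M(t)\ge m$, we obtain

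$$\gamma m\le(1-\gamma)n_t-(1+\gamma)a_t. \tag{5}$$

Omitting the copies of informative features from $a_t$ can only increase the right-hand side, which then becomes

$$\sum_{j\in N}\Big[(1-\gamma)\mathbf 1_{[f_j\ge t]}+(-1-\gamma)\mathbf 1_{[f_{j+p}\ge t]}\Big]=\sum_{j\in N:\,u_j\ge t}(\sigma_j-\gamma)\ +\sum_{j\in N:\,v_j\ge t}(-\sigma_j-\gamma). \tag{6}$$

This identity holds pair by pair, since $(f_j,f_{j+p})$ equals $(u_j,v_j)$ if $\sigma_j=1$ and $(v_j,u_j)$ if $\sigma_j=-1$. Thus one of the two sums on the right of (6) is at least $\gamma m/2$.

Now condition on $(u,v)$. List $N$ by decreasing $u_j$ for the first sum and by decreasing $v_j$ for the second. Whatever the value of $t$, each sum runs over an initial segment of its list. By Lemma 1, the probability that a given one of them reaches $\gamma m/2$ for some $t$ is at most $e^{-\gamma^2m}$. Adding the two probabilities and averaging over $(u,v)$ gives $2e^{-\gamma^2m}$, which is (4). ∎

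*Proof of Proposition 1.* We use one published fact (Lemmas 2 and 4 of ref. 13). If the entries of a matrix $Z$ with $m$ rows have a joint density, then almost surely, for every $y$ and $\lambda>0$, the minimizer $\hat b$ of $\|y-Zb\|_2^2+\lambda\|b\|_1$ is unique and has at most $m$ nonzero entries.

Let $(y,Z)$ be one of the subsamples, which has $m$ rows. Almost surely, $y=Zb_0$ for some $b_0$, and $y$ lies at a distance $d>0$ from the union of the spans of $m-1$ columns of $Z$. Comparing the objective at $\hat b$ and at $b_0$ gives $\|y-Z\hat b\|_2^2\le\lambda\|b_0\|_1$. For all sufficiently small $\lambda$ this is less than $d^2$, and $\hat b$ then has exactly $m$ nonzero entries.

The set $T=\{j:f_j>0\}$ is the union of $B$ such supports. We can therefore fix a deterministic $\lambda>0$ for which $m\le|T|\le Bm$ with probability at least $1/2$. Given $|T|=k\le p$, exchangeability makes $T$ a uniform $k$-element subset of $O\cup A$, so

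$$\mathbb P\big(T\subseteq O\,\big|\,|T|=k\big)=\prod_{i=0}^{k-1}\frac{p-i}{2p-i}\ \ge\ \prod_{i=0}^{k-1}\frac{k-i}{2k-i}=\binom{2k}{k}^{-1}\ge4^{-k}.$$

Hence, with probability at least $\frac124^{-Bm}$, we have both $T\subseteq O$ and $|T|\ge m$.

On this event, $\mathrm{FDP}_+(0)>1$ and $\mathrm{FDP}_+(t)=1/(n_t\vee1)$ for $t>0$. Moreover, $n_t\le|T|$ for $t>0$, with equality when $t\le1/B$. Since $|T|\ge2$, every minimizer $\theta$ selects exactly $T$. It follows that $M\ge m$, $q_+\le1/m$ and $\mathrm{FDP}(\theta)=1\ge(1+\Delta)q_+$, which proves the lower bound.

Finally, given $c_*,C_*>0$, fix $B$ and fix $\Delta$ with $c_*\Delta^2>B\log4$. Take $p=Bm$. For large $m$, this $\Delta$ is below both $m-1$ and $m/(C_*\log p)$, while $\frac124^{-Bm}>2e^{-c_*m\Delta^2}$. Thus (1) fails. The same example applies if the printed endpoint $m/C_*\log p$ is read as $(m/C_*)\log p$. ∎
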